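# A SHORT PROOF FOR LEARNING NASH EQUILIBRIA IN RANK-1 GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bimatrix game $(\mathbf A,\mathbf B)$ has rank 1 when the matrix $\mathbf A+\mathbf B$ does. Patris & Panageas (2024) showed that optimistic multiplicative weights, combined with binary search on a scalar, learns an $O(\epsilon)$-approximate Nash equilibrium of an $n\times m$ rank-1 game in $O\big(\frac{\log n+\log m}{\epsilon^2}\log\frac1\epsilon\big)$ iterations. We give a short, self-contained proof of their theorem. One variance identity replaces the structural analysis of equilibria, and neither the minimax theorem nor the existence of an equilibrium is used. The same calculation shows that returning a mixture of two of the computed profiles improves the factor $1/\epsilon^2$ to $1/\epsilon$.

## 1 INTRODUCTION

In zero-sum games, the link between learning and equilibrium has a very short explanation: adding the regrets of the two players bounds the Nash gap of their average strategies (Freund & Schapire, 1999). With optimistic updates, this gap decays like $1/T$ (Rakhlin & Sridharan, 2013; Syrgkanis et al., 2015).

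Rank-1 games come next in the hierarchy of Kannan & Theobald (2010), and their theory is considerably longer. Adsul et al. (2011; 2021) compute an exact Nash equilibrium (NE) in polynomial time by binary search over a family of zero-sum games. To justify the search, they describe how the equilibria of this family fit together as the parameter varies. Building on that structure, Patris & Panageas (2024) designed a decentralized algorithm in which the players run Optimistic Multiplicative Weights Update (OMWU) on penalized zero-sum games. This suggests a question:

*Can learning in rank-1 games be explained by an averaging argument, as it is in zero-sum games?*

**Our contributions and Technical Overview** We prove the main theorem of Patris & Panageas (2024, Theorem 3.7) by such an argument. Theorem 3.5 covers their algorithm and learning rate, has the same iteration bound, and gives error $5\epsilon$ in place of $18\epsilon$.

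Their proof, the only earlier one we know, separates correct values of the search parameter $\lambda$ from incorrect ones. At a correct value, it compares the output of OMWU with an equilibrium assumed to exist there, and then transfers the guarantee through a zero-sum game to the rank-1 game. At an incorrect value, it argues that all approximate equilibria of the zero-sum game indicate the same search direction. The results of Adsul et al. (2021) explain why a correct value lies in that direction.

We never ask whether a value is correct. Write $\mathbf A+\mathbf B=ab^\top$. Binary search ends with a short interval, and we choose a distribution over the outputs $z=(x,y)$ at its endpoints so that the mean of $a^\top x$ lies in the interval. Averaging the guarantees of OMWU gives

$$\text{Nash gap of }\mathbb E z\;+\;\operatorname{Var}(a^\top x)\;\le\;\text{error of OMWU}\;+\;4\cdot\text{length of the interval}.$$

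Both terms on the left are nonnegative, so both are small. Small variance makes one of the outputs an approximate NE, which proves the theorem. The bound on the first term gives the faster rate of Corollary 3.6. We also include the regret analysis of OMWU, so Pinsker's inequality is the only result we quote.

## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

**Notation** We write $\Delta_n$ for the probability simplex in $\mathbb R^n$ and $\mathcal Z=\Delta_n\times\Delta_m$ for the set of strategy profiles $z=(x,y)$, where $nm\ge2$. Superscripts index iterations. All random variables take finitely many values.

**Normal-form Games** In the game $(\mathbf A,\mathbf B)$, the row player receives $x^\top\mathbf Ay$ and the column player receives $x^\top\mathbf By$.

**Definition 2.1** (Approximate NE and Nash gap). A profile is an *$\epsilon$-approximate NE* if neither player gains more than $\epsilon$ by deviating alone. Its *Nash gap* is

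$$\operatorname{Gap}(z):=\max_{w\in\mathcal Z}\,\langle G(z),w-z\rangle,\qquad G(z):=(\mathbf Ay,\ \mathbf B^\top x).$$

The Nash gap is the sum of the two players' largest gains, so $z$ is a $\operatorname{Gap}(z)$-approximate NE.

### 2.2 RANK-1 GAMES

**Assumption 2.2.** As in Patris & Panageas (2024), payoffs are scaled so that $\mathbf A+\mathbf B=ab^\top$ with $a\in[-1,1]^n$ and $b\in[-1,1]^m$.

We abbreviate $s(z):=a^\top x\in[-1,1]$ and $c:=(a,b)$.

**Parameterized zero-sum games** Adsul et al. (2011; 2021) obtain a game equivalent to a zero-sum game by replacing $a^\top x$ in the column player's payoff with a constant $\lambda$. Patris & Panageas (2024) also penalize the difference between these two numbers. On $\mathcal Z$ their objective is

$$f_\lambda(x,y)=x^\top\mathbf Ay-\lambda\,b^\top y-\tfrac12(a^\top x-\lambda)^2,$$

which $x$ maximizes and $y$ minimizes.

### 2.3 BASIC BACKGROUND ON MIN-MAX OPTIMIZATION

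**Variational inequalities** The players move along the operator $F_\lambda:=(\nabla_xf_\lambda,-\nabla_yf_\lambda)$. Since $\mathbf B^\top x=-\mathbf A^\top x+s(z)\,b$, we have

$$F_\lambda(z)=\big(\mathbf Ay+(\lambda-s(z))\,a,\ -\mathbf A^\top x+\lambda b\big)=G(z)+(\lambda-s(z))\,c.\tag{1}$$

We measure stationarity by

$$\operatorname{Gap}_\lambda(z):=\max_{w\in\mathcal Z}\,\langle F_\lambda(z),w-z\rangle .$$

Note that $|\langle c,w-z\rangle|\le4$ for $w,z\in\mathcal Z$. Hence (1) gives, for all $z\in\mathcal Z$ and $\lambda,\mu\in\mathbb R$,

$$\operatorname{Gap}(z)=\operatorname{Gap}_{s(z)}(z)\qquad\text{and}\qquad\operatorname{Gap}_\mu(z)\le\operatorname{Gap}_\lambda(z)+4|\lambda-\mu|.\tag{2}$$

**Learning rate** Let $L:=\max_{i,j}|\mathbf A_{ij}|+\|a\|_\infty^2$. Fix any $\eta>0$ with $\eta L\le\frac12$, and set

$$R:=\frac{\ln(nm)}{\eta}+2\eta(L+1)^2.$$

Patris & Panageas (2024) use $\eta=1/(16\sqrt2\max\{\|\mathbf A\|_2,\|a\|_2\})$, which is allowed because $L\le2\max\{\|\mathbf A\|_2,\|a\|_2\}$. As in their paper, asymptotic notation suppresses the learning rate and the payoff scale, so $R=O(\log n+\log m)$. For example, $\eta=1/(2L+2)$ gives $R=(L+1)(2\ln(nm)+1)$.

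## 3 EFFICIENTLY LEARNING NASH EQUILIBRIA IN RANK-1 GAMES

Section 3.1 presents the algorithm and the difficulty in analyzing it. Section 3.2 states three lemmas and the theorem. Complete proofs are in Appendices A and B.

### 3.1 TECHNICAL CHALLENGES

> **Algorithm 1: Rank-1 Game Solver** (Patris & Panageas, 2024)
>
> Set $\lambda=0$. For $k=1,\dots,K$:
> 1. *Query* $\lambda$, that is, compute $z_\lambda=\mathrm{OMWU}(\lambda)$.
> 2. If $z_\lambda$ is a $5\epsilon$-approximate NE of $(\mathbf A,\mathbf B)$, return it.
> 3. If $s(z_\lambda)\ge\lambda$, increase $\lambda$ by $2^{-k}$. Otherwise decrease it by $2^{-k}$.

> **Algorithm 2: OMWU$(\lambda)$**
>
> Let $z^1$ be the pair of uniform strategies and let $g^0=0$. For $t=1,\dots,T$:
> 1. Set $g^t=F_\lambda(z^t)$.
> 2. Set $z^{t+1}_i\propto z^t_i\exp\big(\eta(2g^t_i-g^{t-1}_i)\big)$, normalizing each player's block separately.
>
> Return $\frac1T\sum_{t=1}^Tz^t$.

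Where the pseudocode of Patris & Panageas (2024) differs from their analysis, we follow the analysis. The search direction is the one in the text of their Section 3.2, and the signs in the exponent are those of their Algorithm 3. Each call starts from uniform strategies, as their Lemma 3.6 requires; Remark B.1 treats warm starts. They leave the initial $\lambda$ unspecified, and we take the midpoint of $[-1,1]$.

The difficulty is to show that the test in step 2 eventually succeeds. It is not enough to locate the parameter of an equilibrium to within $\epsilon$.

**Example 3.1.** Let $a=b=(1,-1)^\top$, $\mathbf A=\kappa\,ab^\top$ and $\mathbf B=(1-\kappa)\,ab^\top$, where $0<\kappa<1$. In the coordinates $s=a^\top x$ and $q=b^\top y$,

$$F_\lambda=\big((\kappa q+\lambda-s)\,a,\ (\lambda-\kappa s)\,b\big),\qquad\operatorname{Gap}=\kappa|q|+(1-\kappa)|s|-sq.$$

The point $(s,q)=(0,0)$ is an exact NE, with parameter $\lambda=0$. For $\lambda=\kappa^2$, the point $(\kappa,1-\kappa)$ is exactly stationary, yet its Nash gap is $\kappa(1-\kappa)$. Thus an error in $\lambda$ can produce a Nash gap of the order of its square root.

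### 3.2 MAIN RESULTS

The first lemma describes the effect of averaging profiles. It is an exact form of the standard fact that an affine monotone operator has a convex gap function (see Facchinei & Pang, 2003).

**Lemma 3.2** (Variance identity). *Fix $\mu\in\mathbb R$ and $w\in\mathcal Z$. Every random profile $z$ with mean $\bar z$ satisfies*

$$\langle F_\mu(\bar z),w-\bar z\rangle+\operatorname{Var}s(z)=\mathbb E\,\langle F_\mu(z),w-z\rangle.$$

The second lemma supplies the profiles to be averaged. It holds for arbitrary answers $z_\lambda\in\mathcal Z$ to the queries.

**Lemma 3.3** (Binary search). *After $K\ge1$ complete rounds of Algorithm 1, there are an interval $I$ of length $2^{1-K}$ and a distribution over its queried endpoints $\lambda$ such that $\mathbb E\,s(z_\lambda)\in I$.*

Patris & Panageas (2024, Lemma 3.5) mix two equilibria belonging to the same $\lambda$, whereas we mix outputs belonging to different values. Combining the two solutions that bracket a binary search is a familiar device in Lagrangian relaxation (e.g., Jain & Vazirani, 2001).

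The third lemma is the usual $1/T$ guarantee for optimistic methods.

**Lemma 3.4** (OMWU). *For $\lambda\in[-1,1]$, the output of Algorithm 2 satisfies $\operatorname{Gap}_\lambda(z_\lambda)\le R/T$.*

Together, the three lemmas give the theorem.

**Theorem 3.5** (Main Result). *Let $(\mathbf A,\mathbf B)$ be a rank-1 game satisfying Assumption 2.2, and let $\epsilon\in(0,1]$. If $T\ge2R/\epsilon^2$ and $K\ge\log_2(16/\epsilon^2)$, then Algorithm 1 returns a $5\epsilon$-approximate NE. For the smallest such $T$ and $K$, the total number of OMWU iterations is at most*

$$KT=O\Big(\frac{\log n+\log m}{\epsilon^2}\,\log\frac2\epsilon\Big).$$

If the tolerance in step 2 is raised to $18\epsilon$, the algorithm stops no later, which gives the original statement. The same proof also yields a faster algorithm that differs only in its output rule.

**Corollary 3.6.** *In the setting of Theorem 3.5, run Algorithm 1 without step 2, with $T=\lceil2R/\epsilon\rceil$ and $K=\lceil\log_2(16/\epsilon)\rceil$. Then the mixture $\mathbb E\,z_\lambda$ from Lemma 3.3 is an $\epsilon$-approximate NE. The total number of iterations is $O\big(\frac{\log n+\log m}{\epsilon}\log\frac2\epsilon\big)$.*

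The row player can compute the mixing weight from $I$ and the values $s(z_\lambda)$. Once this number is announced, each player mixes at most two of their own strategies.

## 4 CONCLUSION

The convergence theorem for rank-1 games follows from a regret bound and a variance identity. The identity also explains the quadratic penalty: it creates the variance term, which forces an individual output to be an approximate equilibrium. Passing from the variance to an individual output costs a square root, and returning the mixture avoids this cost. We leave open whether the work of successive calls can be shared to remove the remaining factor $\log(1/\epsilon)$.

## A APPENDIX

### A.1 PROOF OF LEMMA 3.2

By (1), $F_\mu$ is affine. In $\langle F_\mu(z),z\rangle$ the two terms $\pm x^\top\mathbf Ay$ cancel, leaving $\mu\langle c,z\rangle-s(z)^2$. Hence $\langle F_\mu(z),w-z\rangle$ equals $s(z)^2$ plus an affine function of $z$. Its expectation therefore exceeds its value at $\bar z$ by $\mathbb E[s(z)^2]-s(\bar z)^2=\operatorname{Var}s(z)$. $\square$

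### A.2 PROOF OF LEMMA 3.3

Algorithm 1 bisects $[-1,1]$: it queries the midpoint $\lambda$ of the current interval, keeps the right half if $s(z_\lambda)\ge\lambda$, and otherwise keeps the left half. Let $I=[\ell,r]$ be the final interval, which has length $2^{1-K}$. If $\ell>-1$, then $\ell$ was queried and $s(z_\ell)\ge\ell$. If $r<1$, then $r$ was queried and $s(z_r)\le r$.

Since $K\ge1$, at least one of these cases occurs, and by symmetry we may assume the first. If $s(z_\ell)\le r$, put all the mass on $\ell$. Otherwise $r<s(z_\ell)\le1$, so the second case occurs too, and $s(z_r)\le r<s(z_\ell)$. Some distribution on $\{\ell,r\}$ then has $\mathbb E\,s(z_\lambda)=r$. $\square$

### A.3 PROOF OF MAIN RESULT

Run all $K$ rounds, ignoring step 2. Draw $\lambda$ from the distribution of Lemma 3.3, and set

$$\bar z:=\mathbb E\,z_\lambda,\qquad\mu:=s(\bar z)=\mathbb E\,s(z_\lambda),\qquad\delta:=R/T+4\cdot2^{1-K}.$$

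Both $\lambda$ and $\mu$ lie in $I$. By Lemma 3.4 and (2), every $\lambda$ in the support therefore satisfies $\operatorname{Gap}_\mu(z_\lambda)\le\delta$. Apply Lemma 3.2 to $z_\lambda$ and maximize over $w$. Since $\operatorname{Gap}_\mu(\bar z)=\operatorname{Gap}(\bar z)$ by (2), we obtain

$$\operatorname{Gap}(\bar z)+\mathbb E\big[(s(z_\lambda)-\mu)^2\big]\le\delta.\tag{3}$$

As $\operatorname{Gap}(\bar z)\ge0$, some $\lambda$ in the support has $|s(z_\lambda)-\mu|\le\sqrt\delta$. For this $\lambda$, (2) gives

$$\operatorname{Gap}(z_\lambda)\le\operatorname{Gap}_\mu(z_\lambda)+4\,|s(z_\lambda)-\mu|\le\delta+4\sqrt\delta .$$

The parameters of Theorem 3.5 make $\delta\le\epsilon^2$, so $\operatorname{Gap}(z_\lambda)\le5\epsilon$. Step 2 thus succeeds at this query, unless it has succeeded earlier. This proves Theorem 3.5.

The parameters of Corollary 3.6 make $\delta\le\epsilon$, and (3) gives $\operatorname{Gap}(\bar z)\le\epsilon$. $\square$

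## B MIN-MAX OPTIMIZATION

### B.1 BASIC BACKGROUND

The regret bound below is standard (Rakhlin & Sridharan, 2013). We prove it with an entropic version of the potential of Malitsky & Tam (2020); see also Kotsalis et al. (2022).

Equip $\mathbb R^n\times\mathbb R^m$ with the norm $\|(u,v)\|^2=\|u\|_1^2+\|v\|_1^2$, whose dual is $\|(u,v)\|_*^2=\|u\|_\infty^2+\|v\|_\infty^2$. For profiles $w,z$, let $D(w,z):=\sum_iw_i\ln(w_i/z_i)$, summed over all $n+m$ coordinates. Pinsker's inequality on each block and Young's inequality give, respectively,

$$D(w,z)\ge\tfrac12\|w-z\|^2\qquad\text{and}\qquad\eta\langle d,p\rangle\le\eta^2\|d\|_*^2+\tfrac14\|p\|^2\quad\text{for all }d,p.\tag{4}$$

By (1), $F_\lambda(z)=(\mathbf Ay,-\mathbf A^\top x)-(aa^\top x,0)+\lambda c$. Hence, for $z,z'\in\mathcal Z$ and $|\lambda|\le1$,

$$\|F_\lambda(z)-F_\lambda(z')\|_*\le L\|z-z'\|\qquad\text{and}\qquad\|F_\lambda(z)\|_*\le\sqrt2\,(L+1).\tag{5}$$

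### B.2 PROOF OF LEMMA 3.4

Fix $w\in\mathcal Z$ and let $d^t:=g^t-g^{t-1}$. By (4), the potential

$$P_t:=D(w,z^t)-\eta\langle d^t,w-z^t\rangle+\eta^2\|d^t\|_*^2$$

is nonnegative. The update rule says that $\ln z^{t+1}-\ln z^t$ equals $\eta(g^t+d^t)$ up to a constant on each block. Taking the inner product with $w-z^{t+1}$ removes these constants and gives

$$D(w,z^t)-D(w,z^{t+1})-D(z^{t+1},z^t)=\eta\langle g^t+d^t,w-z^{t+1}\rangle.$$

Substituting this into $P_t-P_{t+1}$, and then using (4) and (5), we get

$$\begin{aligned}P_t-P_{t+1}-\eta\langle g^{t+1},w-z^{t+1}\rangle&=D(z^{t+1},z^t)-\eta\langle d^t,z^{t+1}-z^t\rangle+\eta^2\|d^t\|_*^2-\eta^2\|d^{t+1}\|_*^2\\&\ge\big(\tfrac12-\tfrac14-\eta^2L^2\big)\|z^{t+1}-z^t\|^2\ \ge\ 0.\end{aligned}$$

Sum over $t=1,\dots,T-1$. Since $P_T\ge0$, $d^1=g^1$ and $D(w,z^1)\le\ln(nm)$,

$$\eta\sum_{t=1}^T\langle g^t,w-z^t\rangle\le P_1+\eta\langle g^1,w-z^1\rangle=D(w,z^1)+\eta^2\|g^1\|_*^2\le\eta R.$$

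Now apply Lemma 3.2 with $\mu=\lambda$ to a uniformly random iterate among $z^1,\dots,z^T$, and drop the variance. This gives $\langle F_\lambda(z_\lambda),w-z_\lambda\rangle\le R/T$ for every $w\in\mathcal Z$. $\square$

**Remark B.1** (Warm starts). The pseudocode of Patris & Panageas (2024), unlike their analysis, starts each call at the previous output. Our proof uses the starting point only to bound $D(w,z^1)$. Each coordinate of an output is at least $1/T$ times its starting value, so warm starts satisfy $D(w,z^1)\le\ln(nm)+2K\ln T$. The guarantees above therefore hold for that version as well, provided this larger quantity replaces $\ln(nm)$ in $R$ and in the iteration counts.
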